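\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath}
\allowdisplaybreaks

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\lf}{\lfloor}
\newcommand{\rf}{\rfloor}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\fd}{{\mathfrak d}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\ii}{{\mathrm i}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\begin{document}

\title[$L^p$ functionals with arbitrary weights]{$L^p$ functionals of CUSUM processes with arbitrary weights and two moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find a necessary and sufficient condition on the weights for an $L^p$ functional of the CUSUM process, $1\le p<\infty$, to obey an invariance principle after centering. The weights need not be integrable or regular, and they may depend on the sample size. The errors may form a Bernoulli shift with only two moments and summable dependence coefficients. For independent errors we determine exactly when the Gaussian centering is correct, and we give a data--driven centering which is valid whenever the variance is finite.
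\end{abstract}

\maketitle

\section{Weighted $L^p$ functionals beyond the integrability condition}\label{sec-main}

Suppose that we observe
$$
X_i=\begin{cases}\mu_0+\eps_i,&1\le i\le k^*,\\ \mu_A+\eps_i,&k^*<i\le N,\end{cases}
$$
where $N\ge2$, the errors $\eps_i$ have mean zero, and $k^*$ and $\mu_0\ne\mu_A$ are unknown. All results below concern the hypothesis of a constant mean, $H_0:k^*\ge N$. The usual tests of $H_0$ reject for large values of a norm of the CUSUM process
$$
Z_N(t)=N^{-1/2}\left(\sum_{i=1}^{k}X_i-\frac kN\sum_{i=1}^NX_i\right),\qquad k=\lf (N+1)t\rf,\quad 0<t<1;
$$
see Cs\"org\H{o} and Horv\'ath (1997) and Horv\'ath and Rice (2024). This process vanishes outside $I_N=[1/(N+1),N/(N+1))$. By a weight we mean any measurable $w_N:(0,1)\to(0,\infty]$ with $0<\int_{I_N}dt/w_N(t)<\infty$. For $p\ge1$ we compare
$$
T_N=\frac1{\sigma^p}\int_0^1\frac{|Z_N(t)|^p}{w_N(t)}dt\qquad\text{with}\qquad G_N=\int_{I_N}\frac{|B(t)|^p}{w_N(t)}dt,
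$$
where $B$ is a Brownian bridge and $\sigma^2$ is the long run variance of the errors.

The main theorem of Horv\'ath and Rice (2020) treats a fixed weight $w_N=w$, bounded away from zero on compact subsets of $(0,1)$. It states that $T_N$ converges in distribution to $\int_0^1|B(t)|^p/w(t)\,dt$ if
\begin{equation}\label{int}
\int_0^1\frac{(t(1-t))^{p/2}}{w(t)}dt<\infty
\end{equation}
and the partial sums of the errors can be approximated by Wiener processes at a polynomial rate. Outside \eqref{int} they obtain limits for the weight $(t(1-t))^{1+p/2}$ and for trimmed higher powers of $t(1-t)$. For independent and identically distributed (i.i.d.) errors, their rate forces a finite moment of order larger than two. For i.i.d.\ partial sums the analogue of \eqref{int} is known to suffice under two moments (Szyszkowicz, 1993) and, after self--normalization, in the domain of attraction of the normal law (Cs\"org\H{o} et al., 2008).

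We remove both \eqref{int} and the rate of approximation. The errors may satisfy either one of the next two assumptions. Let $S_k=\eps_1+\dots+\eps_k$.

\begin{assumption}\label{as-a}
There are $\sigma>0$, a positive nonincreasing function $\rho$ on $(0,\infty)$ with $\int_1^\infty\rho^2(x)\,dx/x<\infty$, and for each $N$ independent Wiener processes $W_{N,1}$, $W_{N,2}$, such that
$$
\max_{1\le k\le\lf N/2\rf}\frac{|S_k-\sigma W_{N,1}(k)|}{k^{1/2}\rho(k)}+
\max_{1\le k\le\lceil N/2\rceil}\frac{|S_N-S_{N-k}-\sigma W_{N,2}(k)|}{k^{1/2}\rho(k)}=O_P(1).
$$
\end{assumption}

Apart from the bookkeeping of the middle observation, the hypothesis of Horv\'ath and Rice (2020) is the case $\rho(x)=x^{\zeta-1/2}$, $\zeta<1/2$. Our second assumption, the stability condition of Wu (2005), involves no Gaussian approximation. Let $\eta_i,\eta_i'$, $i\in\mathbb Z$, be i.i.d.\ random elements. If $F$ is a function of $(\eta_i)_{i\in\mathbb Z}$, then $F^{(i)}$ is obtained from $F$ by replacing $\eta_i$ with $\eta_i'$. We write $\|Y\|_r=(E|Y|^r)^{1/r}$.

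\begin{assumption}\label{as-b}
$\eps_l=\Psi((\eta_{l+i})_{i\in\mathbb Z})$ with a measurable $\Psi$, $E\eps_0=0$, $E\eps_0^2<\infty$,
$$
\sum_{h\in\mathbb Z}\delta_h<\infty,\quad\text{where}\quad\delta_h=\|\eps_h-\eps_h^{(0)}\|_2,
$$
and $\sigma^2=\lim_{N\to\infty}ES_N^2/N>0$.
\end{assumption}

Examples are nondegenerate i.i.d.\ errors with finite variance, and linear processes in such innovations whose coefficients are absolutely summable with a nonzero sum. Only two moments are required for every $p$, so $ET_N$ may be infinite.

Let $\cN$ be a standard normal random variable, $b(p)=E|\cN|^p$, and
$$
\nu_N(dt)=\one\{t\in I_N\}\frac{(t(1-t))^{p/2}}{w_N(t)}dt .
$$
We standardize the Gaussian functional by
$$
e_N=EG_N=b(p)\nu_N(I_N),\qquad v_N^2=\var(G_N),\qquad \Gamma_N=\frac{G_N-e_N}{v_N}.
$$
With $\bar t=\min(t,1-t)$, let
$$
J_j=\{t:\;2^{-j-1}<\bar t\le2^{-j}\},\qquad j\ge1 .
$$
By Lemma \ref{le-var}, $v_N^2$ is of exact order $\sum_j\nu_N(J_j)^2$. Our only condition on the weights says that a bounded number of observations at the two ends of the sample is negligible on the scale $v_N$.

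\begin{assumption}\label{as-w}
$\nu_N\{t:\bar t\le A/N\}=o(v_N)$ for every $A>0$.
\end{assumption}

The L\'evy distance between the distributions of $Y$ and $Y'$ is denoted by $\fd(Y,Y')$.

\begin{theorem}\label{th-main}
Let $p\ge1$. If $H_0$, Assumption \ref{as-w} and one of Assumptions \ref{as-a} and \ref{as-b} hold, then there are constants $c_N=e_N(1+o(1))$ such that
\begin{equation}\label{inv}
\fd\left(\frac{T_N-c_N}{v_N},\,\Gamma_N\right)\to0 .
\end{equation}
We can take $c_N=e_N$ if Assumption \ref{as-a} holds or if $e_N=O(v_N)$. If $\max_j\nu_N(J_j)=o(v_N)$, then both variables in \eqref{inv} converge in distribution to $\cN$.
\end{theorem}

Assumption \ref{as-w} is also necessary, even if the errors are bounded and the norming can be chosen freely.

\begin{theorem}\label{th-nec}
Let $p\ge1$ and let $H_0$ hold. If Assumption \ref{as-w} fails, then there are two bounded i.i.d.\ error sequences with mean $0$ and variance $1$ whose statistics $T_{N,1}$ and $T_{N,2}$ have the following properties. For at least one of them, \eqref{inv} fails for every choice of $c_N$. Moreover, there are no constants $\lambda_N>0$, $c_{N,1}$, $c_{N,2}$ for which $(T_{N,1}-c_{N,1})/\lambda_N$ and $(T_{N,2}-c_{N,2})/\lambda_N$ have the same nondegenerate limit distribution.
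\end{theorem}

Next we specialize to a fixed weight $w:(0,1)\to(0,\infty)$ with $1/w$ locally integrable. Let
$$
m_j=\int_{J_j}\frac{(t(1-t))^{p/2}}{w(t)}dt ,
$$
so that \eqref{int} means $\sum_jm_j<\infty$.

\begin{theorem}\label{th-fix}
Let $p\ge1$ and $w_N=w$, and let $H_0$ and one of Assumptions \ref{as-a} and \ref{as-b} hold. Then Assumption \ref{as-w} is equivalent to
\begin{equation}\label{neg}
\lim_{j\to\infty}\frac{m_j^2}{m_1^2+\dots+m_j^2}=0 .
\end{equation}
With $c_N$ as in Theorem \ref{th-main}, we have the following.

(i) If $\sum_jm_j<\infty$, then $T_N\stackrel{\cD}{\to}\int_0^1|B(t)|^p/w(t)\,dt$. Otherwise $T_N\to\infty$ in probability.

(ii) If $\sum_jm_j^2<\infty$, then
$$
T_N-c_N\;\stackrel{\cD}{\to}\;\lim_{\delta\downarrow0}\int_\delta^{1-\delta}\frac{|B(t)|^p-E|B(t)|^p}{w(t)}dt ,
$$
where the limit on the right exists in mean square and is nondegenerate.

(iii) If $\sum_jm_j^2=\infty$ and \eqref{neg} holds, then $(T_N-c_N)/v_N\stackrel{\cD}{\to}\cN$.
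\end{theorem}

Every fixed weight thus falls under (ii), (iii) or Theorem \ref{th-nec}. As an example, let
$$
w(t)=(t(1-t))^{1+p/2}\left(\log\frac1{t(1-t)}\right)^{\alpha},
$$
for which $m_j$ is of order $j^{-\alpha}$. Horv\'ath and Rice (2020) cover $\alpha>1$ and $\alpha=0$; in the latter case $e_N=2b(p)\log N$. We obtain the limit in (ii) for all $\alpha>1/2$ and a normal limit for all $\alpha\le1/2$. Their trimmed weights equal $(t(1-t))^\kappa$ on $[t_1,t_2]$ and $\infty$ elsewhere, with $\kappa>1+p/2$ and $N\min(t_1,1-t_2)\to\infty$. These satisfy Assumption \ref{as-w}, and $e_N=O(v_N)$ because the masses of the $J_j$ grow geometrically. Hence Theorem \ref{th-main} reduces this case, too, to the Brownian bridge under either assumption on the errors.

Similar regimes are known for other processes. Cs\"org\H{o} and Horv\'ath (1988) found Gaussian and Poisson integrals as limits of weighted $L^p$ norms of empirical and quantile processes, and the integral test \eqref{int} comes from Cs\"org\H{o} et al.\ (1993). For $p=2$, centered limits as in (ii) and normal limits appear in the work of del Barrio et al.\ (2005) on quantile processes. Part (iii) is related to the central limit theorems for logarithmic averages of i.i.d.\ partial sums in Cs\"org\H{o} and Horv\'ath (1992) and Berkes et al.\ (2001), and for other regular averages in H\"ormann (2007). We are not aware of an earlier characterization of the admissible weights, or of an earlier centered limit theorem for these functionals under Assumption \ref{as-b}.

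Under Assumption \ref{as-b} alone the proof constructs $c_N$ from the distribution of the errors, and in general we have no closed form for it. For i.i.d.\ errors we do. Let
$$
H(x)=E\min\left(\frac{\eps_1^2}{\sigma^2},x\right),\qquad
\hat H(x)=\frac1N\sum_{i=1}^N\min\left(\frac{(X_i-\bar X_N)^2}{\hat\sigma^2},x\right),
$$
where $\bar X_N$ is the sample mean and $\hat\sigma^2=N^{-1}\sum_{i=1}^N(X_i-\bar X_N)^2$. Let $\hat T_N$ be $T_N$ with $\hat\sigma$ in place of $\sigma$.

\begin{theorem}\label{th-iid}
Let $p\ge1$, let $H_0$ and Assumption \ref{as-w} hold, and let the errors be i.i.d.\ with $0<\sigma^2=E\eps_1^2<\infty$.

(i) Relation \eqref{inv} holds with $c_N=b(p)\int H^{p/2}(Nt(1-t))\,\nu_N(dt)$.

(ii) Relation \eqref{inv} holds with $c_N=e_N$ if and only if
\begin{equation}\label{bias}
\int\bigl(1-H(Nt(1-t))\bigr)\nu_N(dt)=o(v_N).
\end{equation}
For $w_N(t)=(t(1-t))^{1+p/2}$, condition \eqref{bias} is equivalent to
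\begin{equation}\label{tail}
E\eps_1^2\one\{|\eps_1|>x\}=o\bigl((\log x)^{-1/2}\bigr),\qquad x\to\infty .
\end{equation}
Condition \eqref{bias} holds for all weights satisfying Assumption \ref{as-w} if and only if $\int_1^\infty(1-H(x))^2dx/x<\infty$.

(iii) With $\hat c_N=b(p)\int\hat H^{p/2}(Nt(1-t))\,\nu_N(dt)$ we have
$$
\fd\left(\frac{\hat T_N-\hat c_N}{v_N},\,\Gamma_N\right)\to0 .
$$
\end{theorem}

In particular, \eqref{tail} is the exact moment condition for Theorem 1.2 of Horv\'ath and Rice (2020) among i.i.d.\ errors with finite variance. Einmahl (1989) discovered the corresponding role of truncated variances in the Darling--Erd\H{o}s theorem, where $(\log\log x)^{-1}$ replaces $(\log x)^{-1/2}$. The statistic in (iii) contains no unknown quantities, and the distribution of $\Gamma_N$ depends only on $N$, $p$ and the weight.

\section{Proofs}

We may assume that $\sigma=1$. The constants $C$ do not depend on $N$ or on the weight. Let
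$$
U_N(t)=\frac{Z_N(t)}{(t(1-t))^{1/2}},\qquad U(t)=\frac{B(t)}{(t(1-t))^{1/2}},
$$
so that $T_N=\int|U_N|^pd\nu_N$ and $G_N=\int|U|^pd\nu_N$. The set $I_N$ meets $J_j$ only if $j\le n=\lf\log_2(N+1)\rf$. For these $j$ we put
$$
N_j=(N+1)2^{-j}\in[2^{n-j},2^{n-j+1}),\qquad\beta_j=\nu_N(J_j),\qquad s_N^2=\sum_{j=1}^n\beta_j^2 .
$$
If $t\in J_j\cap I_N$ and $k=\lf(N+1)t\rf$, then
\begin{equation}\label{geo}
N_j/4\le\min(k,N-k)\le N_j,\qquad N_j/6\le Nt(1-t)\le N_j,\qquad|k-Nt|\le1 .
\end{equation}
Under $H_0$,
$$
U_N(t)=\sum_{l=1}^Na_l(t)\eps_l,\qquad a_l(t)=\frac{\one\{l\le k\}-k/N}{(Nt(1-t))^{1/2}}=\frac{(N-k)/N-\one\{l>k\}}{(Nt(1-t))^{1/2}} .
$$
Let $\bar l=\min(l,N+1-l)$. By \eqref{geo}, for $t\in J_j\cap I_N$ we have
$$
|a_l(t)|\le a_{j,l}:=3N_j^{-1/2}\left(\one\{\bar l\le N_j\}+N_j/N\right).
$$
These majorants are nonincreasing in $\bar l$, and
\begin{equation}\label{a1}
a_{j,l}\le6\max(N_j,\bar l)^{-1/2},\qquad\sum_{l=1}^Na_{j,l}\le9N_j^{1/2}.
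\end{equation}
Thus $\sum_la_{j,l}a_{j',l}\le54\cdot2^{-|j-j'|/2}$, and for all real $z_1,\dots,z_n$,
\begin{equation}\label{a2}
\sum_{l=1}^N\Bigl(\sum_jz_ja_{j,l}\Bigr)^2\le C\sum_jz_j^2 .
\end{equation}

\begin{lemma}\label{le-var}
If $Ef^2(\cN)<\infty$, $s\in J_j$ and $t\in J_{j'}$, then
\begin{equation}\label{gcov}
0\le\cov(f(U(s)),f(U(t)))\le2\cdot2^{-|j-j'|/2}Ef^2(\cN).
\end{equation}
Consequently $\var(\int f(U)d\nu)\le CEf^2(\cN)\sum_j\nu(J_j)^2$ for every finite measure $\nu$ on $(0,1)$. Also, $s_N/C\le v_N\le Cs_N$.
\end{lemma}

\begin{proof}
The variables $U(t)$ are standard normal, with correlation
$$
\gamma(s,t)=\left(\frac{s(1-t)}{t(1-s)}\right)^{1/2},\qquad s\le t .
$$
On $J_j$ we have $j-1\le|\log_2(t/(1-t))|\le j+1$. Hence $0<\gamma(s,t)\le2\cdot2^{-|j-j'|/2}$, and $\gamma(s,t)\ge1/2$ if $s,t\in J_j$ lie on the same side of $1/2$. By Mehler's formula the covariance in \eqref{gcov} is $\sum_{m\ge1}\hat f_m^2\gamma^m(s,t)$, where the $\hat f_m$ are the coefficients of $f$ in the orthonormal Hermite basis. This gives \eqref{gcov} and the upper bounds. For $f(x)=|x|^p$ we have $\hat f_2=pb(p)/\sqrt2>0$. If $\beta_j^-$ and $\beta_j^+$ are the masses of the two halves of $J_j$, we get
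$$
v_N^2\ge\frac{\hat f_2^2}4\sum_j\left((\beta_j^-)^2+(\beta_j^+)^2\right)\ge\frac{\hat f_2^2}8s_N^2 .
$$
\end{proof}

Multiplication of $w_N$ by a constant does not affect \eqref{inv} or Assumption \ref{as-w}. So, except when a specific weight is discussed, we assume that
$$
s_N^2=\sum_j\beta_j^2=1 .
$$
Then $v_N$ is bounded away from $0$ and $\infty$, $\nu_N(I_N)\ge1$, and Assumption \ref{as-w} says that $\sum_{j\ge n-R}\beta_j\to0$ for each fixed $R$. Splitting a sum at $j=n-R$ and using the Cauchy--Schwarz inequality for $j<n-R$, we see that Assumption \ref{as-w} implies
\begin{equation}\label{l2}
\sum_{j=1}^n\beta_j\rho_{n-j}\to0\qquad\text{whenever}\quad\sum_{r\ge0}\rho_r^2<\infty .
\end{equation}

\begin{lemma}\label{le-pert}
Let Assumption \ref{as-w} hold. Suppose that $|U_N(t)-Y_N(t)|\le\Lambda_N\rho_{n-j}\Xi_N(t)$ for $t\in J_j\cap I_N$ and $j\le n$, where all three factors are nonnegative, $\Lambda_N=O_P(1)$, $\sum_r\rho_r^2<\infty$, and $\|Y_N(t)\|_p+\|\Xi_N(t)\|_p\le C$ on $I_N$. Then $T_N-\int|Y_N|^pd\nu_N=o_P(1)$.
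\end{lemma}

\begin{proof}
The sequence $\rho_r$ is bounded, so by the mean value theorem the absolute value of the difference is at most
$$
C(1+\Lambda_N)^p\sum_j\rho_{n-j}\int_{J_j}(|Y_N|+\Xi_N)^pd\nu_N .
$$
The expected value of the sum tends to $0$ by \eqref{l2}.
\end{proof}

In Lemmas \ref{le-mom}--\ref{le-bdd} we work under Assumption \ref{as-b}. We will write $|x|^p$ as a bounded Lipschitz function plus a remainder. The main difficulty is that the integral of the remainder need not be small and may have infinite mean. Lemma \ref{le-conc} shows that it is nevertheless close to a constant.

Let $\cF_i=\sigma(\eta_l,l\le i)$ and $\cP_iF=E(F|\cF_i)-E(F|\cF_{i-1})$. If $F$ is a square integrable function of $(\eta_i)$, then $F-EF=\sum_i\cP_iF$ and $\cP_iF=E(F-F^{(i)}|\cF_i)$. By orthogonality, also for complex valued variables,
\begin{equation}\label{cov}
|E(F_1F_2)-EF_1\,EF_2|\le\sum_{i\in\mathbb Z}\|F_1-F_1^{(i)}\|_2\|F_2-F_2^{(i)}\|_2 .
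\end{equation}
Let $1<r<\infty$. Burkholder's inequality (Burkholder, 1973) gives $\|F-EF\|_r\le C_r\|(\sum_i(\cP_iF)^2)^{1/2}\|_r$. Stein's inequality (Stein, 1970, Chapter IV) states that $\|(\sum_i(E(Y_i|\cF_i))^2)^{1/2}\|_r\le C_r\|(\sum_iY_i^2)^{1/2}\|_r$ for arbitrary random variables $Y_i$. Together they yield the well known $L^r$ form of the Efron--Stein inequality: for bounded $F$,
\begin{equation}\label{es}
\|F-EF\|_r\le C_r\Bigl\|\Bigl(\sum_{i\in\mathbb Z}(F-F^{(i)})^2\Bigr)^{1/2}\Bigr\|_r .
\end{equation}
We also use the maximal ergodic inequality: if $Y_l\ge0$ is stationary, then $P\{\sup_kk^{-1}\sum_{l=1}^kY_l>y\}\le EY_1/y$. The expansion of the errors in the projections $\cP_i$ goes back to Hannan (1973). Cuny (2015) sums weak type bounds over these projections to prove the law of the iterated logarithm, and we proceed in the same spirit.

\begin{lemma}\label{le-mom}
For every $q\ge1$ there is $C_q$ such that $E(\int|U_N|^qd\pi)^{1/q}\le C_q$ for all $N$ and all probability measures $\pi$ on $I_N$.
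\end{lemma}

\begin{proof}
We may assume that $q\ge4$. Let $(\pi_k)$ be a probability distribution on $\{1,\dots,N\}$. Fix $h$ with $\delta_h>0$. The variables $z_l=\cP_{l-h}\eps_l/\delta_h$ are stationary martingale differences with $Ez_l^2\le1$. Put
$$
M_{k,h}=\sum_{l=1}^kz_l,\qquad\Sigma_k=\sum_{l=1}^k\left(z_l^2+E(z_l^2|\cF_{l-h-1})\right).
$$
As in Bercu and Touati (2008), the inequality $e^{x-x^2/2}\le1+x+x^2/2$ shows that $\exp(uM_{k,h}-u^2\Sigma_k/2)$ is a supermartingale for each real $u$. The event $\Omega_\lambda=\{\Sigma_k\le\lambda^2k\text{ for all }k\}$ has probability at least $1-2\lambda^{-2}$. With $u=\pm1/(\lambda k^{1/2})$ we get
$$
E\left[\exp\left(|M_{k,h}|/(\lambda k^{1/2})\right)\one_{\Omega_\lambda}\right]\le2e^{1/2}.
$$
Therefore $Y_h=(\sum_k\pi_k|k^{-1/2}M_{k,h}|^q)^{1/q}$ satisfies $P\{Y_h>y\}\le2\lambda^{-2}+C(\lambda/y)^q$. For $y\ge1$ the choice $\lambda=y^{2/3}$ gives the bound $Cy^{-4/3}$, so $EY_h\le C$ uniformly in $h$. Since $S_k=\sum_h\delta_hM_{k,h}$, Minkowski's inequality gives
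$$
E\Bigl(\sum_k\pi_k|k^{-1/2}S_k|^q\Bigr)^{1/q}\le C\sum_h\delta_h .
$$
Assumption \ref{as-b} is invariant under time reversal, so the same bound holds for $S_N-S_{N-k}$ in place of $S_k$. Finally, by \eqref{geo}, $|U_N(t)|\le C(k^{-1/2}|S_k|+N^{-1/2}|S_N|)$ if $k\le N/2$, and $|U_N(t)|\le C((N-k)^{-1/2}|S_N-S_k|+N^{-1/2}|S_N|)$ otherwise.
\end{proof}

To measure the influence of a single innovation, let
$$
D_{i,j}=\sum_{l=1}^Na_{j,l}|\eps_l-\eps_l^{(i)}|,\qquad D_i=\max_{j\le n}D_{i,j}.
$$
Then $|U_N(t)-U_N^{(i)}(t)|\le D_{i,j}$ on $J_j\cap I_N$.

\begin{lemma}\label{le-infl}
(i) $\sum_{i\in\mathbb Z}\|D_{i,j}\|_2\|D_{i,j'}\|_2\le C2^{-|j-j'|/2}$.

(ii) $\sum_{i\in\mathbb Z}P\{D_i>\lambda\}\le C\lambda^{-2}$ for all $\lambda>0$.

(iii) There is a random variable $V$, depending on $N$, with $\|V\|_{3/2}\le C$ and
$$
\sum_{i\in\mathbb Z}\Bigl(\sum_jz_jD_{i,j}\Bigr)^2\le V^2\sum_jz_j^2\qquad\text{simultaneously for all }z_1,\dots,z_n\ge0 .
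$$
\end{lemma}

\begin{proof}
We have $\|D_{i,j}\|_2\le\sum_la_{j,l}\delta_{l-i}$. By \eqref{a1}, $\sup_i\|D_{i,j}\|_2\le CN_j^{-1/2}$ and $\sum_i\|D_{i,j'}\|_2\le CN_{j'}^{1/2}$. Taking $j\le j'$ we get (i).

For each $h$ the sequence $\Delta_{l,h}=|\eps_l-\eps_l^{(l-h)}|$ is stationary in $l$, with $\|\Delta_{l,h}\|_2=\delta_h$. If we set $a_{j,l}=0$ for $l\notin[1,N]$, then
\begin{equation}\label{lag}
D_{i,j}=\sum_ha_{j,i+h}\Delta_{i+h,h}.
\end{equation}
So $D_i\le\sum_h\phi_h(i)$ with $\phi_h(i)=\max_ja_{j,i+h}\Delta_{i+h,h}$, and \eqref{a1} gives
$$
\sum_iP\{\phi_h(i)>y\}\le2\sum_{m\ge1}P\{36\Delta_{0,h}^2>my^2\}\le72\,\delta_h^2/y^2 .
$$
Thus the weak $L^2$ quasi--norm of $\phi_h$, with respect to the product of counting measure and $P$, is at most $C\delta_h$. This quasi--norm is equivalent to a norm, so we may sum over $h$, and (ii) follows.

For (iii) let $V_h^2=\max_{k\ge1}k^{-1}\sum_{l:\bar l\le k}\Delta_{l,h}^2$, where $1\le l\le N$. The maximal ergodic inequality, applied from both ends of the sample, gives $P\{V_h>y\}\le4\delta_h^2/y^2$. Hence $\|V_h\|_{3/2}\le C\delta_h$. The numbers $\alpha_l=\sum_jz_ja_{j,l}$ are nonnegative and nonincreasing in $\bar l$. Hence $\alpha_l^2$ is a nonnegative combination of the indicators $\one\{\bar l\le k\}$, $1\le k\le\lceil N/2\rceil$, and
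$$
\sum_l\alpha_l^2\Delta_{l,h}^2\le V_h^2\sum_l\alpha_l^2 .
$$
By \eqref{lag}, Minkowski's inequality and \eqref{a2},
$$
\Bigl(\sum_i\Bigl(\sum_jz_jD_{i,j}\Bigr)^2\Bigr)^{1/2}\le\sum_h\Bigl(\sum_l\alpha_l^2\Delta_{l,h}^2\Bigr)^{1/2}\le C\sum_hV_h\Bigl(\sum_jz_j^2\Bigr)^{1/2}.
$$
We take $V=C\sum_hV_h$.
\end{proof}

For $K\ge1$ we write $|x|^p=g_K(x)+f_K(x)$, where $g_K(x)=\min(|x|,K)^p$. Let $R_{N,K}=\int f_K(U_N)d\nu_N$, and let $r_{N,K}$ be a median of $R_{N,K}$.

\begin{lemma}\label{le-conc}
With $C$ independent of $K$,
$$
0\le r_{N,K}\le CK^{-p}e_N\qquad\text{and}\qquad E\min(1,|R_{N,K}-r_{N,K}|)\le CK^{-1/(p+1)}.
$$
\end{lemma}

\begin{proof}
Since $0\le f_K(x)\le K^{-p}|x|^{2p}$, the first claim follows from Markov's inequality and Lemma \ref{le-mom}, applied to $\nu_N/\nu_N(I_N)$ with $q=2p$.

For the second, write $R=R_{N,K}$. Let $\pi$ be the probability measure that equals $\beta_j\nu_N$ on $J_j$, and let $Q=\int|U_N|^{2p}d\pi$. For $\lambda\ge1$ define
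$$
F=\psi(R-r_{N,K})\,\chi(Q/\lambda^{2p}),
$$
where $\psi(x)=\max(-1,\min(x,1))$ and $\chi(x)=\max(0,\min(2-x,1))$. Both functions are bounded by $1$ and have Lipschitz constant $1$.

Always $|F-F^{(i)}|\le2$. Suppose that $D_i\le\lambda$, so that $|U_N-U_N^{(i)}|\le\lambda$ on $I_N$. If $Q>(3\lambda)^{2p}$, then $Q^{(i)}>(2\lambda)^{2p}$ by the triangle inequality in $L^{2p}(\pi)$, and $F=F^{(i)}=0$. If $Q\le(3\lambda)^{2p}$, we use $|f_K'(x)|\le p|x|^p/K$ to get
$$
|F-F^{(i)}|\le|R-R^{(i)}|+\lambda^{-2p}|Q-Q^{(i)}|\le\sum_j(y_j+z_j)D_{i,j},
$$
where
$$
y_j=\frac pK\int_{J_j}(|U_N|+\lambda)^pd\nu_N,\qquad z_j=\frac{2p}{\lambda^{2p}}\int_{J_j}(|U_N|+\lambda)^{2p-1}d\pi
$$
do not depend on $i$. In this case $\int(|U_N|+\lambda)^{2p}d\pi\le(4\lambda)^{2p}$. The Cauchy--Schwarz inequality on each $J_j$ and H\"older's inequality therefore give
$$
\sum_jy_j^2\le\frac{p^2(4\lambda)^{2p}}{K^2},\qquad\Bigl(\sum_jz_j^2\Bigr)^{1/2}\le\sum_jz_j\le\frac C\lambda .
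$$
By Lemma \ref{le-infl}(iii) we have in all cases
$$
\Bigl(\sum_i(F-F^{(i)})^2\Bigr)^{1/2}\le2\Bigl(\sum_i\one\{D_i>\lambda\}\Bigr)^{1/2}+CV\Bigl(\frac{\lambda^p}K+\frac1\lambda\Bigr).
$$
The $L^2$ norm of the first term on the right is at most $C/\lambda$ by Lemma \ref{le-infl}(ii). So \eqref{es} with $r=3/2$ gives $E|F-EF|\le C(\lambda^p/K+1/\lambda)$. Furthermore, Lemma \ref{le-mom} gives
$$
E|\psi(R-r_{N,K})-F|\le P\{Q>\lambda^{2p}\}\le C/\lambda .
$$
Now $0$ is a median of $\psi(R-r_{N,K})$, and a median minimizes the mean absolute deviation. Thus
$$
E|\psi(R-r_{N,K})|\le E|\psi(R-r_{N,K})-EF|\le C(\lambda^p/K+1/\lambda).
$$
It remains to choose $\lambda=K^{1/(p+1)}$.
\end{proof}

\begin{lemma}\label{le-fdd}
Let $A_N\to\infty$ and $I_N^*=\{t\in I_N:\bar t>A_N/N\}$. For every bounded continuous $f$ and every integer $r\ge1$,
$$
\sup_{t_1,\dots,t_r\in I_N^*}\Bigl|E\prod_{m=1}^rf(U_N(t_m))-E\prod_{m=1}^rf(U(t_m))\Bigr|\to0 .
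$$
\end{lemma}

\begin{proof}
The variables $d_i=\sum_h\cP_i\eps_{i+h}$ are stationary ergodic martingale differences with finite variance. Consider coefficients $\alpha_l=\alpha_l(N)$ that vanish outside $[1,N]$ and are constant on each of at most $r+1$ intervals partitioning $[1,N]$. Assume that $\max_l|\alpha_l|\to0$ and $\sum_l\alpha_l^2\to\alpha^2<\infty$. By orthogonality and dominated convergence,
$$
\Bigl\|\sum_l\alpha_l\eps_l-\sum_i\alpha_id_i\Bigr\|_2\le\sum_h\delta_h\Bigl(\sum_i(\alpha_{i+h}-\alpha_i)^2\Bigr)^{1/2}\to0 .
$$
The choice $\alpha_l=N^{-1/2}$ shows that $Ed_0^2=\sigma^2=1$. By the mean ergodic theorem, for every $\varepsilon>0$ there is $C_\varepsilon$ with $\|\sum_{i=1}^m(d_i^2-1)\|_1\le\varepsilon m+C_\varepsilon$ for all $m$. Applying this on each interval of constancy we get $\sum_i\alpha_i^2d_i^2\to\alpha^2$ in $L^1$. Lindeberg's condition holds since $\max_l|\alpha_l|\to0$. The martingale central limit theorem (Hall and Heyde, 1980, Chapter 3) now gives $\sum_l\alpha_l\eps_l\stackrel{\cD}{\to}\alpha\cN$.

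Take any points $t_m=t_m(N)\in I_N^*$, and pass to a subsequence along which all $\gamma(t_m,t_{m'})$ converge. By \eqref{geo}, uniformly for $s\le t$ in $I_N^*$,
$$
\sum_la_l(s)a_l(t)=\frac{\lf(N+1)s\rf\,(N-\lf(N+1)t\rf)}{N^2(s(1-s)t(1-t))^{1/2}}=\gamma(s,t)+o(1),
$$
and $\max_l|a_l(t)|\to0$. So the first paragraph applies to every linear combination of $U_N(t_1),\dots,U_N(t_r)$. Hence this vector has the same limit distribution as $(U(t_1),\dots,U(t_r))$ along the subsequence. As the points were arbitrary, the lemma follows.
\end{proof}

The next proof factorizes characteristic functions by means of a covariance inequality, as Newman (1980) does for associated variables.

\begin{lemma}\label{le-bdd}
Let Assumption \ref{as-w} hold, let $f$ be bounded and Lipschitz, and put
$$
\xi=\int(f(U_N)-Ef(U_N))d\nu_N,\qquad\xi^\circ=\int(f(U)-Ef(U))d\nu_N .
$$
Then $\fd(\xi,\xi^\circ)\to0$. If $\max_j\beta_j\to0$, then also $Ee^{\ii u\xi^\circ}-\exp(-u^2\var(\xi^\circ)/2)\to0$ for every real $u$.
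\end{lemma}

\begin{proof}
Let $A_N\to\infty$ so slowly that $\nu_N(I_N\setminus I_N^*)\to0$. Restricting the integrals to $I_N^*$ changes $\xi$ and $\xi^\circ$ by uniformly small amounts, so we make this restriction.

Fix an integer $L$. There are $L$ ways to partition the integers into blocks of $L$ consecutive numbers, and at most $|j-j'|$ of them separate $j$ from $j'$. By averaging, for each $N$ one of these partitions satisfies
\begin{equation}\label{sep}
\sum_{j,j'\text{ in different blocks}}\beta_j\beta_{j'}2^{-|j-j'|/2}\le\frac CL .
\end{equation}
Write $\xi=\sum_b\xi_b$ and $\xi^\circ=\sum_b\xi_b^\circ$, where the $b$th term is the integral over the sets $J_j\cap I_N^*$ with $j$ in the $b$th block. We have $|\xi_b-\xi_b^{(i)}|\le C\sum_j\beta_jD_{i,j}$, with the sum taken over that block. Apply \eqref{cov} to $\exp(\ii u\sum_{b'<b}\xi_{b'})$ and $\exp(\ii u\xi_b)$, and add over $b$. By Lemma \ref{le-infl}(i) and \eqref{sep},
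\begin{equation}\label{fact}
\Bigl|Ee^{\ii u\xi}-\prod_bEe^{\ii u\xi_b}\Bigr|\le\frac{Cu^2}L .
\end{equation}
This argument gives the same bound if $U_N$ is replaced by $U_M$, $M\ge N$, while the measure and the blocks are kept fixed. As $M\to\infty$, the moments of each of the bounded integrals involved converge to those of its Gaussian counterpart, by Lemma \ref{le-fdd} and Fubini's theorem. Hence \eqref{fact} also holds for $\xi^\circ$ and the $\xi_b^\circ$.

Let $\omega_b$ be the $\nu_N$--mass of the domain of integration of $\xi_b$, and discard the blocks with $\omega_b=0$. Then $\sum_b\omega_b^2\le L$. The variables $\zeta_b=\xi_b/\omega_b$ and $\zeta_b^\circ=\xi_b^\circ/\omega_b$ are centered and bounded by $2\sup|f|$. By Lemma \ref{le-fdd}, $\max_b|E\zeta_b^r-E(\zeta_b^\circ)^r|\to0$ for each $r$. Expanding the exponentials and using dominated convergence,
$$
\sum_b\left|Ee^{\ii u\xi_b}-Ee^{\ii u\xi_b^\circ}\right|\le\sum_{r\ge2}\frac{|u|^rL^{r/2}}{r!}\max_b\left|E\zeta_b^r-E(\zeta_b^\circ)^r\right|\to0 .
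$$
Since $L$ is arbitrary, $Ee^{\ii u\xi}-Ee^{\ii u\xi^\circ}\to0$. The variables $\xi^\circ$ are tight by Lemma \ref{le-var}, so a subsequence argument gives $\fd(\xi,\xi^\circ)\to0$.

If $\max_j\beta_j\to0$, then $\max_b\omega_b\to0$, and Taylor's formula gives
$$
\prod_bEe^{\ii u\xi_b^\circ}=\exp\Bigl(-\frac{u^2}2\sum_b\var(\xi_b^\circ)\Bigr)+o(1).
$$
By \eqref{gcov} and \eqref{sep}, $|\var(\xi^\circ)-\sum_b\var(\xi_b^\circ)|\le C/L$. The second claim now follows from the Gaussian version of \eqref{fact}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-main}]
Suppose first that Assumption \ref{as-a} holds. We join the two Wiener processes as Horv\'ath and Rice (2020) do. With $M=\lf N/2\rf$, let $W(x)=W_{N,1}(x)$ for $0\le x\le M$, and
$$
W(x)=W_{N,1}(M)+W_{N,2}(N-M)-W_{N,2}(N-x),\qquad M\le x\le N .
$$
Then $B_N(t)=N^{-1/2}(W(Nt)-tW(N))$ is a Brownian bridge, and $S_N-W(N)=O_P(N^{1/2}\rho(M))$. We use the first formula for $a_l(t)$ when $k\le M$ and the second when $k>M$. Since $\rho$ is nonincreasing, \eqref{geo} gives
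$$
\frac{|Z_N(t)-B_N(k/N)|}{(t(1-t))^{1/2}}\le O_P(1)\,\rho(2^{n-j-2})
$$
uniformly in $j$ and $t\in J_j\cap I_N$. The variable $(B_N(k/N)-B_N(t))/(t(1-t))^{1/2}$ is centered normal with variance at most $6/N_j$. So Lemma \ref{le-pert} applies with $Y_N(t)=B_N(t)/(t(1-t))^{1/2}$ and $\rho_r=\rho(2^{r-2})+2^{-r/2}$. This proves \eqref{inv} with $c_N=e_N$.

Now let Assumption \ref{as-b} hold. Put $c_{N,K}=\int Eg_K(U_N)d\nu_N+r_{N,K}$, and define $\xi$ and $\xi^\circ$ as in Lemma \ref{le-bdd} with $f=g_K$. Then
$$
T_N-c_{N,K}=\xi+(R_{N,K}-r_{N,K}),
$$
and by Lemma \ref{le-var},
\begin{equation}\label{grem}
\|G_N-e_N-\xi^\circ\|_2\le C\|f_K(\cN)\|_2 .
\end{equation}
Lemmas \ref{le-conc} and \ref{le-bdd} yield
$$
\lim_{K\to\infty}\limsup_{N\to\infty}\fd(T_N-c_{N,K},\,G_N-e_N)=0 .
$$
By Lemma \ref{le-fdd} with $r=1$ and Assumption \ref{as-w}, $\int Eg_K(U_N)d\nu_N=\nu_N(I_N)(Eg_K(\cN)+o(1))$. Together with the bound for $r_{N,K}$ in Lemma \ref{le-conc}, this gives
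$$
\lim_{K\to\infty}\limsup_{N\to\infty}|c_{N,K}/e_N-1|=0 .
$$
We take $c_N=c_{N,K(N)}$, where $K(N)\to\infty$ sufficiently slowly. Since $v_N$ is bounded away from $0$ and $\infty$, we obtain \eqref{inv} and $c_N=e_N(1+o(1))$. If $e_N=O(v_N)$, then $c_N-e_N=o(v_N)$, so $e_N$ can replace $c_N$.

For the last claim it suffices to treat $\Gamma_N$, which does not involve the errors. We may therefore use Lemma \ref{le-bdd} with i.i.d.\ normal errors. Its second part and \eqref{grem} give $Ee^{\ii u(G_N-e_N)}-\exp(-u^2v_N^2/2)\to0$. Passing to subsequences along which $v_N$ converges, we conclude that $\Gamma_N\stackrel{\cD}{\to}\cN$.
\end{proof}

Theorems \ref{th-nec} and \ref{th-iid} require a moment bound for independent variables.

\begin{lemma}\label{le-ind}
Let $r\ge2$. Let $y_1,\dots,y_N$ be independent, with $|y_l|\le\bar l^{\,1/2}$, $\|y_l\|_r\le1$, and $\sum_la_{j,l}|Ey_l|\le12$ for all $j\le n$. Put $Y_N(t)=\sum_la_l(t)y_l$ and $\tilde T_N=\int|Y_N|^pd\nu_N$. Then $\sup_{t\in I_N}\|Y_N(t)\|_q\le C_q$ for every $q\ge1$, and $\|\tilde T_N-E\tilde T_N\|_r\le C$, where $C$ depends only on $p$ and $r$.
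\end{lemma}

\begin{proof}
By \eqref{a1} the summands of $Y_N(t)$ are bounded by $6$, and their variances add up to at most $54$. Rosenthal's inequality gives the first claim, also for the sum $Y_{N,l}(t)$ in which the $l$th term is omitted. Replacing $y_l$ with an independent copy $y_l'$ changes $\tilde T_N$ by at most
$$
p|y_l-y_l'|\sum_ja_{j,l}\int_{J_j}(|Y_{N,l}|+6)^{p-1}d\nu_N .
$$
By independence, the $L^r$ norm of this expression is at most $C\sum_j\beta_ja_{j,l}$. Now apply \eqref{es}, Minkowski's inequality in $L^{r/2}$, and \eqref{a2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-nec}]
Since Assumption \ref{as-w} fails, there are $\gamma_0>0$ and an integer $k_0\ge1$ such that, along a subsequence, the cell $\{t:\lf(N+1)t\rf=k\}$ has $\nu_N$--mass at least $\gamma_0$, where either always $k=k_0$ or always $k=N-k_0$. Reversing the sample if necessary, we assume that $k=k_0$. We stay on this subsequence. A prime denotes an independent copy.

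In the first sequence the errors equal $\pm1$ with probability $1/2$ each. By Lemma \ref{le-ind},
\begin{equation}\label{four}
E(T_{N,1}-T_{N,1}')^4\le C_0 .
\end{equation}
In the second they equal $\pm\theta^{-1/2}$ with probability $\theta/2$ each, and $0$ otherwise. Let $z=\gamma_0(4(k_0+1)\theta)^{-p/2}$. We fix $\theta\le1/(8k_0)$ so small that $\theta z^4/8>C_0$. We claim that for large $N$,
\begin{equation}\label{jump}
P\{T_{N,2}-T_{N,2}'\ge z\}\ge\theta/8 .
\end{equation}

Put $y=\theta^{-1/2}$, and let $T(u)$ be the value of $T_{N,2}$ when $\eps_1$ is set equal to $u$. The event
$$
\Omega_N=\{\eps_l=0\text{ for }2\le l\le k_0,\ \ k_0(y+|S_N-\eps_1|)/N\le y/4\}
$$
has probability at least $1-(k_0-1)\theta-o(1)$. On $\Omega_N$, the quantity $|S_{k_0}-k_0S_N/N|$ is at least $3y/4$ if $\eps_1=\pm y$, and at most $y/4$ if $\eps_1=0$. We have $(3/4)^p-(1/4)^p\ge2^{-p}$, and $Nt(1-t)\le k_0+1$ on the cell. Off the cell we use that $|U_N(t)|^p$ is convex in $\eps_1$. It follows that
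$$
\tfrac12\left(T(y)+T(-y)\right)\ge T(0)+z\qquad\text{on }\Omega_N .
$$
Also $P\{T(0)\ge T_{N,2}'\}\ge P\{T_{N,2}\ge T_{N,2}'\}-\theta\ge1/2-\theta$. So the event $\Omega_N\cap\{T(0)\ge T_{N,2}'\}$ has probability at least $1/4$ for large $N$. On this event at least one of $T(y)$ and $T(-y)$ is no less than $T_{N,2}'+z$. The event and the function $T(\cdot)$ are independent of $\eps_1$, which takes the required value with probability at least $\theta/2$. This proves \eqref{jump}.

Suppose that one of the two assertions of the theorem is false. Then, along a further subsequence, $(T_{N,i}-c_{N,i})/\lambda_N$, $i=1,2$, have a common limit distribution and $\lambda_N\to\lambda\in[0,\infty]$. For the first assertion this holds with $\lambda_N=v_N$ by the tightness of $\Gamma_N$, and then $0<\lambda<\infty$. For the second, \eqref{jump} excludes $\lambda=0$, while \eqref{four} and nondegeneracy exclude $\lambda=\infty$. Hence $T_{N,1}-T_{N,1}'$ and $T_{N,2}-T_{N,2}'$ converge in distribution to the same variable $Y$. By \eqref{four}, $EY^4\le C_0$, and by \eqref{jump}, $P\{Y\ge z\}\ge\theta/8$. This contradicts the choice of $\theta$.
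\end{proof}

\begin{proof}[Proof of Theorem \ref{th-fix}]
Here we do not normalize the weight. We have $\beta_j=m_j$ for $j<n$ and $\beta_n\le m_n$, with equality when $N=2^{n+1}-1$. By Lemma \ref{le-var}, Assumption \ref{as-w} says that $\beta_{n-r}=o(s_N)$ for each $r\ge0$. Along $N=2^{n+1}-1$ the case $r=0$ is \eqref{neg}. Conversely, \eqref{neg} gives $s_N^2/\sum_{j\le n}m_j^2\to1$, and hence $m_{n-r}=o(s_N)$.

If $\sum_jm_j^2=\infty$ and \eqref{neg} holds, then $\max_{j\le n}m_j=o(s_N)$, and (iii) follows from Theorem \ref{th-main}.

If $\sum_jm_j^2<\infty$, then \eqref{neg} holds. By Lemma \ref{le-var} the integrals in (ii) are Cauchy in mean square as $\delta\downarrow0$, and their limit has positive variance. Since $G_N-e_N$ is the integral with $\delta=1/(N+1)$, (ii) follows from \eqref{inv}. If $\sum_jm_j<\infty$, then $e_N$ converges and $c_N-e_N\to0$, which gives the first part of (i).

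Finally, let $\sum_jm_j=\infty$ and $\nu(dt)=(t(1-t))^{p/2}dt/w(t)$. Apply Theorem \ref{th-main} to the weight that equals $w$ on $[\delta,1-\delta]$ and $\infty$ elsewhere. It shows that $T_N$ is bounded below by variables converging in distribution to $\int_\delta^{1-\delta}|U|^pd\nu$. By Markov's inequality for the $\nu$--measure of $\{t\in[\delta,1-\delta]:|U(t)|\le x\}$,
$$
P\Bigl\{\int_\delta^{1-\delta}|U|^pd\nu\le\frac{x^p}2\nu([\delta,1-\delta])\Bigr\}\le2P\{|\cN|\le x\}.
$$
Letting $\delta\downarrow0$ and then $x\downarrow0$, we get $T_N\to\infty$ in probability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-iid}]
Let $\cL(x)=x^{-1/2}E[|\eps_1|\min(\eps_1^2,x)]$. Then $0<\cL\le1$, the function $x^{1/2}\cL(x)$ is nondecreasing, and $x^{-1/2}\cL(x)$ is nonincreasing. Summing two geometric series we get
\begin{equation}\label{lsum}
\sum_{r\ge0}\cL(2^r)=E\sum_{r\ge0}\min\left(|\eps_1|^32^{-r/2},|\eps_1|2^{r/2}\right)\le CE\eps_1^2<\infty .
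\end{equation}
The difference $|\min(\eps_1^2,z)-\min(\eps_1^2,x)|$ is at most $z^{-1/2}|\eps_1|\min(\eps_1^2,x)$ if $z\le x$, and at most $z^{1/2}|\eps_1|\one\{\eps_1^2>x\}$ if $z\ge x$. Therefore
\begin{equation}\label{hdiff}
|H(z)-H(x)|\le\left((x/z)^{1/2}+(z/x)^{1/2}\right)\cL(x).
\end{equation}
From now on $t\in J_j\cap I_N$ and $x=x(t)=Nt(1-t)\ge1/6$. By \eqref{geo} the values $\cL(x)$, $\cL(N_j)$ and $\cL(2^{n-j})$ agree up to constant factors, and $1/x\le C\cL(x)$. So \eqref{l2} and \eqref{lsum} give
\begin{equation}\label{lint}
\int\cL(x)\,d\nu_N\le\int\cL^{1/2}(x)\,d\nu_N\to0 .
\end{equation}

(i) Let $y_l=\max(-\bar l^{\,1/2},\min(\eps_l,\bar l^{\,1/2}))$. Since $|Ey_l|\le E|\eps_1|\one\{\eps_1^2>\bar l\}$, we have $\sum_{l:\bar l\le z}|Ey_l|\le2z^{1/2}\cL(z)$, and thus
\begin{equation}\label{m1}
\sum_la_{j,l}|Ey_l|\le6\cL(N_j)+6(N_j/N)^{1/2}\cL(N)\le12\cL(N_j).
\end{equation}
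So Lemma \ref{le-ind} applies with $r=2$, and we use its notation. We have $|U_N(t)-Y_N(t)|\le6N_j^{-1/2}\Lambda_N$, where $\Lambda_N=\sum_{l=1}^N|\eps_l|\one\{\eps_l^2>\bar l\}$. Each half of this sum is stochastically dominated by $\sum_{l\ge1}|\eps_l|\one\{\eps_l^2>l\}$, which is finite by the Borel--Cantelli lemma. Lemma \ref{le-pert} gives $T_N-\tilde T_N=o_P(1)$.

Let $c_N'$ be the constants provided by Theorem \ref{th-main}, so that $\fd(\tilde T_N-c_N',G_N-e_N)\to0$. Both $\tilde T_N-E\tilde T_N$ and $G_N-e_N$ are centered with bounded variances. Hence they are tight, and all their subsequential limits have mean zero. This forces $E\tilde T_N-c_N'\to0$. In view of \eqref{lint}, it remains to show that
\begin{equation}\label{mean}
\left|E|Y_N(t)|^p-b(p)H^{p/2}(x)\right|\le C\cL^{1/2}(x).
\end{equation}

By \eqref{m1}, $|EY_N(t)|\le C\cL(x)$ and $\sum_la_l^2(t)(Ey_l)^2\le C\cL(x)$. Next, $Ey_l^2=H(\bar l)$ and $\sum_la_l^2(t)=1+O(1/x)$. Direct summation gives
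$$
\sum_la_{j,l}^2\left((x/\bar l)^{1/2}+(\bar l/x)^{1/2}\right)\le C\left(1+(N_j/N)^{3/2}+(N_j/N)^{1/2}\right)\le C .
$$
So \eqref{hdiff} yields $|\var(Y_N(t))-H(x)|\le C\cL(x)$. Also $E|y_l|^3\le\bar l^{\,1/2}\cL(\bar l)$. Treating $\bar l\le N_j$ and $\bar l>N_j$ separately, we get $a_{j,l}E|y_l|^3\le6\cL(N_j)$, and hence $\sum_l|a_l(t)|^3E|y_l|^3\le C\cL(x)$. The Berry--Esseen inequality now gives
$$
\sup_y\left|P\{Y_N(t)\le y\}-P\{H^{1/2}(x)\cN\le y\}\right|\le C\cL(x)
$$
for $x\ge x_0$, where $x_0$ is so large that $\var(Y_N(t))\ge1/2$. For $x<x_0$ the bound is trivial, since $\cL(x)$ is then bounded away from zero. All moments of $Y_N(t)$ are bounded, so for $y>0$
\begin{align*}
\left|P\{|Y_N(t)|>y\}-P\{H^{1/2}(x)|\cN|>y\}\right|&\le C\min\left(\cL(x),(1+y)^{-2p-2}\right)\\
&\le C\cL^{1/2}(x)(1+y)^{-p-1}.
\end{align*}
Integration against $py^{p-1}dy$ proves \eqref{mean}.

(ii) Since $\Gamma_N$ is tight, $e_N$ can replace the constants $c_N$ of (i) exactly when $e_N-c_N=o(v_N)$. The ratio $(1-u^{p/2})/(1-u)$ is bounded away from $0$ and $\infty$ on $[0,1)$, so this is \eqref{bias}.

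Put $\tau_r=1-H(2^r)$, a bounded nonincreasing sequence. By \eqref{geo}, for every weight, normalized or not,
\begin{equation}\label{sand}
\sum_j\beta_j\tau_{n-j+1}\le\int(1-H(x))\,d\nu_N\le\sum_j\beta_j\tau_{n-j-3}.
\end{equation}
For the weight $(t(1-t))^{1+p/2}$ the $m_j$ are bounded away from $0$ and $\infty$, and $v_N$ is of order $n^{1/2}$. So \eqref{bias} means $\sum_{r=1}^n\tau_r=o(n^{1/2})$, which by monotonicity is the same as $\tau_r=o(r^{-1/2})$. This is equivalent to \eqref{tail}, because
$$
1-H(z)\le E\eps_1^2\one\{\eps_1^2>z\}\le2(1-H(z/2)).
$$

The integral $\int_1^\infty(1-H(z))^2dz/z$ is finite exactly when $\sum_{r\ge0}\tau_r^2<\infty$. In that case \eqref{bias} follows from \eqref{l2} and \eqref{sand}. Otherwise choose, for $N\ge3$, weights with $\beta_j=\tau_{n-j+1}$ for $j<n$ and $\beta_n=0$. The $\beta_j$ are bounded and $s_N\to\infty$, so Assumption \ref{as-w} holds. By \eqref{sand} the integral in \eqref{bias} is at least $s_N^2$, so \eqref{bias} fails.

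(iii) We return to $s_N=1$, with $c_N$ as in (i). Since $\hat\sigma\to1$ in probability and $\hat\sigma^p(\hat T_N-\hat c_N)=T_N-\hat\sigma^p\hat c_N$, it suffices to show that $\hat\sigma^p\hat c_N-c_N=o_P(1)$. Let $\check H(z)=N^{-1}\sum_{i=1}^N\min(\eps_i^2,z)$. By Minkowski's inequality,
$$
\left|\hat\sigma\hat H^{1/2}(x)-\check H^{1/2}(\hat\sigma^2x)\right|\le|S_N|/N .
$$
We have $\hat H\le1$ and $0<H(1/6)\le H(x)\le1$. So on the event $\{1/2\le\hat\sigma^2\le2\}$,
$$
\left|\hat\sigma^p\hat H^{p/2}(x)-H^{p/2}(x)\right|\le C\left(\frac{|S_N|}N+\check H(2x)-\check H(x/2)+|\check H(x)-H(x)|\right).
$$
Since $x\le N2^{-j}$, the variance of $\check H(x)$ is at most $\min(2^{-j},\theta_N)$, where $\theta_N=E\min(\eps_1^4/N,\eps_1^2)\to0$. By this and \eqref{hdiff}, the $\nu_N$--integral of the right side has expected value at most
$$
C\Bigl((n/N)^{1/2}+\int\cL(x)\,d\nu_N+\sum_{j\ge1}\min(2^{-j},\theta_N)^{1/2}\Bigr).
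$$
This tends to $0$ by \eqref{lint} and dominated convergence.
\end{proof}

\end{document}
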